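# The Cost of Approximate Graph Propagation on Each Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Graph Propagation (AGP; Wang et al., KDD 2021) estimates the entries above a threshold $\delta$ of $\pi=\sum_i w_i(D^{-a}AD^{-b})^ix$. Its near-optimality rests on the worst-case output size, which says little about a given graph.

In this paper we study the query complexity of each individual input. We take $a+b=1$ with $0\le a<1$, and simple undirected graphs whose size is known only through a loose upper bound. For nonnegative signals with PageRank or heat kernel weights, we prove an explicit lower bound on every graph and match it with one algorithm, up to logarithmic factors. This holds for plain adjacency lists and for lists grouped by degree, from which AGP samples. For $a=1/2$, the new algorithm can beat AGP by a factor of nearly $1/\delta$.

For signed signals with PageRank weights and plain lists, we show that an instance-optimal algorithm exists if and only if $a\ge1/2$. Below this threshold, the best guarantee is the optimum raised to the power $2-2a$, up to logarithmic terms. With signed signals and grouped lists, no instance-optimal algorithm exists for any $a$ in our range.

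## 1 Introduction

Node proximities and the feature propagation of scalable Graph Neural Networks (GNNs) are both computed by spreading a signal over a graph. Wang et al. [1] describe these computations by a single equation, and approximate it with a single randomized algorithm, AGP.

**Graph propagation.** Let $G$ be a simple undirected graph with $m$ edges, no isolated nodes, adjacency matrix $A$ and degree matrix $D$. For a signal $x$ with $\|x\|_1=1$, put

$$\pi=\sum_{i\ge0}w_iM^ix,\qquad M=D^{-a}AD^{-b}.$$

We fix $a\in[0,1)$ and set $b=1-a$ and $p=1/b$. With $a=0$, geometric and Poisson weights give Personalized PageRank (PPR) and heat kernel PageRank. With $a=1/2$, they give the untruncated propagations of the GNN models APPNP and GDC.

**Definition 1.1 (following [1]).** Given $\delta\in(0,1)$, a *correct* algorithm returns a finitely supported vector $\hat\pi$. On every input, each node $t$ with $|\pi(t)|>\delta$ must satisfy $|\hat\pi(t)-\pi(t)|\le|\pi(t)|/10$ with probability at least $0.99$.

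**Motivations.** For these weights and $x\ge0$, the cost bound of AGP is $\tilde O(\|\pi\|_1/\delta)$. It is called near optimal because a vector of that norm can have about $\|\pi\|_1/\delta$ large entries. The vector at hand may have very few, so much faster algorithms remain possible on particular graphs.

Let $\mathrm{OPT}$ be the infimum, over all correct algorithms, of the expected number of graph queries on the given input. The competing algorithm may be designed for that input, provided it stays correct on the others. An algorithm is *instance-optimal* if it always makes $\tilde O(\mathrm{OPT}+1)$ expected queries. We ask:

> *What is OPT, and when can one algorithm attain it on all inputs?*

**Contributions.** Table 1 gives our answers. The quantity $\Psi$ is defined in Section 3. For plain lists it is within a factor of two of

$$\Phi=\sum_u\min\{d_u,\ |\pi(u)/\delta|^{p}\}.$$

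For grouped lists it contains a new term, which counts how many edges could share an endpoint.

*Table 1: Results, in the models of Section 2.*

| Signal and weights | Lists | Result |
|---|---|---|
| $x\ge0$, PPR or heat kernel | plain or grouped | $\mathrm{OPT}+1=\tilde\Theta(\Psi+1)$, and Algorithm 1 is instance-optimal |
| signed, PPR, $a\ge\frac12$ | plain | Algorithm 2 makes $O(\mathrm{OPT}+\log 2m)$ queries |
| signed, PPR, $a<\frac12$ | plain | Algorithm 2 makes $O((\mathrm{OPT}+\log 2m)^{2b})$ queries, and the exponent is optimal |
| signed, PPR | grouped | every algorithm makes $\tilde\Omega(N^{3/2})$ queries on some input with $\mathrm{OPT}=\tilde O(N)$ |

Thus the symmetric normalization used by GNNs is exactly the point at which, with plain lists, cancellation stops obstructing instance-optimality.

## 2 Preliminary and Related Work

**Weights.** Let $Y_i=\sum_{k\ge i}w_k$, with $Y_0=1$. Positive weights are *regular* if, for a constant $C\ge1$ and all $i$,

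$$Y_i\le Cw_i\qquad\text{and}\qquad w_i\le C(i+1)w_{i+1}.$$

Heat kernel weights with a constant parameter are regular. So are the PPR weights $w_i=\alpha c^i$, where $\alpha\in(0,1)$ is a constant and $c=1-\alpha$.

**Graph access.** Nodes are named by arbitrary positive integers, and $x$ is given for free. A query asks for a degree, for one slot of an adjacency list, or whether two nodes are adjacent. Any name may be queried, and an unused name has degree zero. Each node $v$ has a *grade* $\ell_v\le d_v$.

- With **plain lists**, the order of each list is arbitrary and all grades are $1$.
- With **grouped lists**, $\ell_v=2^{\lfloor\log_2d_v\rfloor}$ if $d_v\ge4$, and $\ell_v=1$ otherwise. Each list is ordered by grade, and arbitrarily within a grade. One further query returns all group sizes of a node.

Up to merging the two lowest, these are the groups from which AGP samples. AGP also sorts within groups, but Zhao et al. [2] show that it does not need to.

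Algorithms receive a bound $\bar m$ and must be correct on graphs with at most $\bar m$ edges. We compare costs on graphs with $100m^2\le\bar m$. Let $\Lambda=\log_2(\bar m/\delta)$. Tildes hide powers of $\Lambda$. These powers, and all constants, may depend on $a$ and on the weights.

**Worst-case bounds.** AGP builds on the randomized push of [3], and Zhao et al. [2] improve its logarithmic factors. Bertram and Jensen [4] show that single-source PPR on undirected graphs has worst-case complexity $\tilde\Theta(\min\{m,1/\delta\})$, with or without sorted lists.

**Instance-optimality.** The notion is due to Fagin, Lotem and Naor [5]. The closest work to ours concerns directed graphs with plain lists. Thorup and Wang [6] prove instance-optimality for estimating one PageRank value on a large class of graphs. Bertram et al. [7] prove it for single-pair PPR when the number of nodes is unknown, and show that it can fail when that number is known. They also treat the single-source and single-target problems.

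We therefore claim no novelty for the idea that ordinary PPR admits such an algorithm. Our contribution concerns $a>0$, grouped lists and signed signals. As in [6], our lower bounds alter the graph where the algorithm rarely looks.

**Borrowed techniques.** Following pushes by random walks is standard [8, 9], as is the use of reversibility [8]. Bertram and Jensen [4] discard certain walks at the price of a small bias. The first phase of Algorithm 2 is in the spirit of iterative hard thresholding [10].

## 3 A Lower Bound on Every Graph

**The price of an arc.** Regard each edge as two arcs. The *type* of an arc $(u,v)$ is the pair $(\ell_v,j)$ such that the number of neighbors of $u$ with grade $\ell_v$ lies in $[2^j,2^{j+1})$.

**Definition 3.1.** Let $z\ge0$ be a vector. For each type, list the distinct tails of its arcs in decreasing order of $z(u)/d_u^b$, breaking ties arbitrarily. The *rank* of an arc is the position of its tail in this list. For $e=(u,v)$, put

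$$g_e=\frac{z(u)}{d_u^b\,\ell_v^a},\qquad \kappa_e=\min\{\operatorname{rank}(e),\ell_v\},\qquad \psi_e=\min\{1,\ g_e,\ g_e^p\kappa_e^{p-1}\}.$$

Define

$$\Psi(z)=\sum_u\min\{1,z(u)^p\}+\sum_e\psi_e,\qquad \Psi=\Psi(|\pi|/\delta).$$

Up to logarithmic factors, AGP reads $e$ with probability $\min\{1,g_e\}$. The third term of $\psi_e$ is the saving. In a simple graph, arcs with a common head have distinct tails. Hence at most about $\kappa_e$ arcs of this type and of no larger rank can feed one node. If $\kappa_eg_e\ll1$, arcs like $e$ can build a large entry only through many different heads. Gathering their mass then requires a node of high degree, which the factor $D^{-a}$ penalizes.

**Lemma 3.2.** Let $H=1$ for plain lists and $H=10\Lambda^2$ for grouped lists.

1. Every arc with tail $u$ has $\psi_e\le z(u)^p/d_u$. For plain lists, $\Phi\le\Psi\le2\Phi$.
2. If $0\le z'\le\lambda z$ with $\lambda\ge1$, then $\Psi(z')\le2\lambda^p\Psi(z)$.
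3. Let $F$ consist of at most $d$ arcs with distinct tails, whose heads all have grade $\ell\le d$. Then $\sum_{e\in F}\ell/\kappa_e\le Hd$.

**Theorem 3.3.** For regular weights, $x\ge0$ and either kind of lists, every input satisfies $\Psi=\tilde O(\mathrm{OPT}+1)$.

The proof redirects rarely read arcs to a new node, which becomes large without the algorithm learning its name. There are two constraints. The change must preserve the degrees and group sizes that the algorithm sees. It must also leave intact most of the walks that bring mass to the redirected arcs.

**Corollary 3.4.** Let $a=0$, let the weights be regular, and let $x$ be one-hot. On graphs of minimum degree at least two, AGP itself is instance-optimal. This holds even if lists are fully sorted by degree, with arbitrary ties.

**An example.** AGP is not instance-optimal for $a=1/2$. Take PPR weights, a one-hot signal at $s$, and any $d$-regular graph with $d>\max\{3,\alpha^{-2}\}$. Then $\|\pi-\alpha x\|_2\le\|Mx\|_2=d^{-1/2}$, so the arcs leaving $s$ have rank one. With grouped lists this gives

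$$\Psi=O\big(1+1/(d\delta^2)\big).$$

AGP makes $\Omega(\min\{d,1/\delta\})$ expected pushes from $s$ alone. For $d\approx\delta^{-2}$, the optimum is $\tilde O(1)$ while AGP pays $\Omega(1/\delta)$. On the same graph, $\Phi=\Theta(\delta^{-2})$.

## 4 Ranked Propagation

**A failed attempt: sampling less often.** One could run AGP with sampling probability $\psi_e$. To keep the estimate unbiased, a sampled arc would then carry far more than $\delta$. Its head would look large, and later levels would spend queries spreading that mass.

**Ranked propagation.** We instead hand such mass to a random walk that never branches. If the walk's final contribution is too large, we drop it. Choose $1\le L=O(\Lambda)$ with $Y_{L+1}\le\delta/(100\bar m)$, which is possible because $Y_{i+1}\le(1-1/C)Y_i$. Put

$$\theta=\frac{\delta}{10^5(L+1)H},\qquad K=6L\ln\big(2\bar m^2(L+1)\big),\qquad \varepsilon=\theta/K.$$

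The procedure $\mathrm{Walk}(v,i,\eta)$ starts at node $v$ on level $i$. On level $k$ it stops with probability $w_k/Y_k$. Otherwise it moves to a uniform neighbor on level $k+1$, and it is abandoned beyond level $L$. If it stops at $t$ and $\eta d_t^b\ge1$, it adds $\varepsilon(\eta d_t^b)^{1-p}\le\varepsilon$ to $\hat\pi(t)$.

**Algorithm 1 (Ranked Propagation).** Set $\hat r^{(0)}=x$, and let all other vectors be zero. For $i=0,\dots,L$:

1. Call $u$ *heavy* if $\hat r^{(i)}(u)\ge\theta$, and *light* if $0<\hat r^{(i)}(u)<\theta$.
2. For each light $u$, run a Poisson number, of mean $K(\hat r^{(i)}(u)/\theta)^p$, of copies of $\mathrm{Walk}\big(u,i,\hat r^{(i)}(u)/(\theta d_u^b)\big)$.
3. For each heavy $u$, add $(w_i/Y_i)\hat r^{(i)}(u)$ to $\hat\pi(u)$.
4. If $i<L$, let $z=(Y_{i+1}/Y_i)\hat r^{(i)}/\theta$ on heavy nodes and $z=0$ elsewhere. Apply Definition 3.1 to $z$. Independently for each arc $e=(u,v)$ with $u$ heavy:
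   - If $\kappa_eg_e\ge1$, *push* with probability $\min\{1,Kg_e\}$. A push adds $\theta z(u)d_u^{-b}d_v^{-a}/\min\{1,Kg_e\}$ to $\hat r^{(i+1)}(v)$.
   - Otherwise run a Poisson number, of mean $K\psi_e$, of copies of $\mathrm{Walk}\big(v,i+1,\kappa_ez(u)/(\ell_vd_u^b)\big)$.

The probabilities in step 4 require only the degrees and group sizes of the heavy nodes. A slot, or the degree of a light node, is queried only when a push or a walk uses it.

**Analysis.** Assume that $x\ge0$ and that the weights are regular. Lemma 3.2(3) limits the mass that can be dropped, which gives accuracy.

**Lemma 4.1.** Each node $t$ satisfies $|\hat\pi(t)-\pi(t)|\le\max\{\pi(t),\delta\}/10$ with probability at least $0.99$.

The cost could still be large if noise made many nodes heavy. The gap between $\varepsilon$ and $\theta$ prevents this.

**Lemma 4.2.** With probability at least $1-1/\bar m$, every heavy node on every level satisfies $\hat r^{(i)}(u)\le6C\pi(u)$.

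**Theorem 4.3.** For regular weights, $x\ge0$ and either kind of lists, Algorithm 1 is correct and makes $\tilde O(\Psi+1)$ expected queries. It is therefore instance-optimal.

## 5 Signed Signals

GNN features often have both signs. In [1], the positive and negative parts are propagated separately. This controls the error relative to each part, but not relative to their sum. Throughout this section the weights are those of PPR, so $\pi=\alpha x+cM\pi$.

An algorithm designed for one input is not hurt by cancellation, since it only has to check the graph.

**Theorem 5.1.** Let $x$ be any signal. With plain lists, $\mathrm{OPT}=O(\Phi)$ and $\Phi=O(\mathrm{OPT}+\log2m)$. With grouped lists, $\mathrm{OPT}=\tilde O(\Psi)$.

A general algorithm must avoid paying for mass that later cancels. We achieve this by lowering a threshold more slowly than $cM$ contracts.

**Algorithm 2.** Let $\gamma=(1+c)/2$, and let $I$ be the least integer with $\gamma^I\le\delta$. Set $z_0=0$ and $S_0=\emptyset$.

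1. For $i=1,\dots,I$, compute
$$\tilde z_i=\alpha x+cMz_{i-1},\qquad S_i=S_{i-1}\cup\{u:|\tilde z_i(u)|\ge\gamma^id_u^b\},\qquad z_i=\tilde z_i\mathbf 1_{S_i}.$$
2. Set $\hat\pi=z_I$ and $r=\alpha x+cMz_I-z_I$. For a large constant $K_0$, set $K=K_0\max\{1,\|r\|_p/\delta\}^{\max\{0,2-p\}}$.
3. From each $u$, start a Poisson number of walks, of mean $K|r(u)/\delta|^p$. Each stops with probability $\alpha$ before every step. If it stops at $t$, let $s=r(u)(d_t/d_u)^b/\delta$. If $|s|\ge\alpha/20$, add $\delta s/(\alpha K|s|^p)$ to $\hat\pi(t)$.

**Theorem 5.2.** Algorithm 2 is correct for all signals. It makes $O(\Phi)$ expected queries if $a\ge1/2$, and $O(\Phi+\Phi^{2b})$ if $a<1/2$.

The loss for $a<1/2$ is unavoidable. With grouped lists, there is a polynomial loss for every $a$.

**Theorem 5.3.** For every correct algorithm and all large $N$, there are signed inputs, with $\bar m$ and $1/\delta$ polynomial in $N$, as follows.

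1. With plain lists and $a<1/2$: $\mathrm{OPT}=O(N^{1/(2b)})$, but the algorithm makes $\Omega(N)$ expected queries.
2. With grouped lists and any $a\in[0,1)$: $\mathrm{OPT}=\tilde O(N)$, but the algorithm makes $\Omega(N^{3/2}/\log N)$ expected queries.

For $a=0$, the first family has $N=\Theta(\delta^{-2})$ and fully sorted lists. So the $\tilde O(1/\delta)$ bound for PPR cannot extend to signed signals under Definition 1.1.

## 6 Conclusion

For $a+b=1$, $a<1$, regular weights and nonnegative signals, we determined how far AGP can be improved on each input, up to logarithmic factors. For signed signals with PPR weights, we determined when an instance-optimal algorithm exists.

We do not cover Katz, $a=1$, or the single-hop-count weights of SGC. Our per-input lower bounds do not cover an exactly known graph size, or fully sorted lists when $a>0$. The best exponent for signed signals with grouped lists also remains open.

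## A Proofs

We often use $ap=p-1$ and $b(p-1)=a$. Let $P=D^{-1}A$. Since $M=D^bPD^{-b}$ and $d_vP^k(v,t)=d_tP^k(t,v)$,

$$M^k(t,v)=(d_v/d_t)^aP^k(v,t)=(d_t/d_v)^bP^k(t,v)\le1. \tag{1}$$

By Jensen's inequality, $M$ increases neither $\|z\|_p$ nor $\|z\|_*=\max_u|z(u)|/d_u^b$. Write $\pi_L=\sum_{i\le L}w_iM^ix$, with $L$ as in Section 4. By (1), $\|\pi-\pi_L\|_\infty\le\delta/(100\bar m)$.

### A.1 Proof of Lemma 3.2

Since $\kappa_e\le\ell_v$, we have $g_e^p\kappa_e^{p-1}\le z(u)^p/d_u$. For plain lists, $\psi_e=\min\{1,z(u)^p/d_u\}$. This proves part 1.

Within one type, the $q$-th largest value of $z'(u)/d_u^b$ is at most $\lambda$ times that of $z(u)/d_u^b$. The numbers of arcs at different tails differ by a factor below two. This proves part 2.

Part 3 is immediate for plain lists. In general, $\ell/\kappa_e\le1+d/\operatorname{rank}(e)$. The arcs of $F$ have at most $1+\log_2m$ types, and their ranks are distinct within a type. So the sum is at most $d+d(1+\log_2m)(1+\ln2m)\le Hd$. ∎

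### A.2 Proof of Theorem 3.3

Fix a correct algorithm with expected cost $T<\infty$ on $G$. A query *touches* a node if it names or returns it. It touches an edge if it reads one of the edge's two slots or asks about that pair. Each query touches at most two nodes and one edge.

**Hiding a node.** Suppose $G'$ has at most $\bar m$ edges and contains the nodes of $G$. Suppose one of its new nodes, the *hub* $v^*$, has $|\pi'(v^*)|>\delta$. Finally, suppose that queries which name no new node have the same answers in both graphs, unless in $G$ they touch a set $F$ of nodes or edges. Then

$$\Pr[\text{the run on }G\text{ touches }F]\ge0.9. \tag{2}$$

To see this, give the new nodes names so large that the run on $G$ mentions one, in a query or in its output, with probability at most $0.01$. A run that avoids both $F$ and these names is the same on $G'$ and returns $\hat\pi(v^*)=0$. By correctness on $G'$, this has probability at most $0.01$.

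A *stub* is a new node of degree two adjacent to a hub. Old nodes will always keep their degrees. Let $\mu$ be the measure on walks $X_0,X_1,\dots$ with initial measure $D^ax$ and transition matrix $P$. By (1),

$$d_u^a\pi(u)=\sum_iw_i\,\mu[X_i=u].$$

A walk that uses only unchanged edges has the same measure in $G$ and $G'$. With $\Gamma=C^4(L+3)^3$, regularity gives $Y_i\le\Gamma\min\{w_{i+2},w_{i+3}\}$ for $i\le L$. Also, $\pi_L(u)\ge\pi(u)/2$ whenever $\pi(u)\ge\delta/m$.

**The node term.** Suppose $q$ nodes have degrees in $[d,2d)$, where $d\ge1$, and satisfy $\pi(u)\ge\zeta\delta$ with $\zeta\ge1/m$. We claim

$$q\min\{1,\zeta^p\}=\tilde O(T+1). \tag{3}$$

Let $f=\lceil(200\Gamma)^p/\min\{1,\zeta^p\}\rceil$. If $q<f$, the claim holds. Otherwise let $F$ be the $f$ nodes among them that are least likely to be touched. Then $F$ is touched with probability at most $2Tf/q$.

Delete the edges inside $F$. For each $u\in F$, create three copies with degree $d'_u=\max\{2,d_u\}$. They have the grade of $u$. Move the remaining edges of $u$ to its copies, at most $\lfloor d'_u/2\rfloor$ to each, keeping their slots at the other endpoints. Fill the free slots of $u$ and of its copies with stubs. The hub has degree at most $8fd$, and $G'$ has at most $33m$ edges.

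Let $\tau$ be the first time a walk in $G$ visits $F$. At that time, the corresponding walk in $G'$ is at a node of $F$ or at a copy. It is at the hub two steps later with probability at least $1/4$. Moreover,

$$\sum_{i\le L}Y_i\,\mu[\tau=i]\ \ge\ \sum_{u\in F}d_u^a\pi_L(u)\ \ge\ fd^a\zeta\delta/2.$$

Therefore

$$\pi'(v^*)\ge\frac{fd^a\zeta\delta}{8\Gamma(8fd)^a}\ge\frac{f^b\zeta\delta}{64\Gamma}>\delta.$$

By (2), $q\le3Tf$, which proves (3).

Now sort each dyadic degree range by decreasing $\pi$. By (3), its $q$-th node contributes $\tilde O(T+1)/q$ to the node term of $\Psi$, unless $\pi(u)<\delta/m$. The exceptional nodes contribute at most $2$ in total. So the node term is $\tilde O(T+1)$.

**The arc term.** Suppose each of $q$ nodes has at least $\Delta$ neighbors of grade $\ell$, and satisfies $\pi(u)/d_u^b\ge\eta\delta$ with $\eta\ge1/m$. Put $g=\eta\ell^{-a}$, $\kappa=\min\{q,\ell\}$ and $\psi=\min\{1,g,g^p\kappa^{p-1}\}$. We claim

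$$q\Delta\psi=\tilde O(T+1). \tag{4}$$

If $\Delta<24L$, this follows from the node term, because $\psi\le\min\{1,\eta^p\}$. Otherwise let

$$f=\lceil(200\Gamma)^p/\psi\rceil,\qquad B=\lfloor q\Delta/f\rfloor.$$

Then $q\Delta\psi\le2(200\Gamma)^p(B+1)$. It suffices to show that $B\le9T$ whenever $B\ge24L$. In that case $q\Delta/B\le2f$ and $f\le m$.

*Choosing arcs.* For each of the $q$ nodes in turn, list $\Delta$ of its arcs to neighbors of grade $\ell$. Divide the first $fB$ arcs into consecutive blocks of size $B$. Form $F$ by choosing one uniform arc from each block, independently.

For a tail $u$, give each walk of length $i\le L$ ending at $u$ the weight $w_i$ times its measure. The total weight is $d_u^a\pi_L(u)\ge d_u\eta\delta/2$. For $e\in F$ with tail $u$, let $s_e$ be the fraction of this weight on walks that use an edge of $F$ in either direction.

Each such walk uses the edges of at most $L$ arcs leaving $u$, and of at most $2L$ arcs in all. Given $e\in F$, any other arc is in $F$ with probability at most $1/B$. Hence

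$$\mathbb E\sum_{e\in F}s_e\le\frac1B\Big(qL+q\Delta\frac{2L}B\Big)\le2f\Big(\frac L\Delta+\frac{2L}B\Big)\le\frac f4.$$

The touch probabilities of the edges of $F$ have expected sum at most $2T/B$. By Markov's inequality, we can fix an $F$ that has $\sum s_e\le f/2$ and is touched with probability at most $8T/B$.

*Redirecting them.* Delete the edges of $F$. Create $k=\lceil2f/\kappa\rceil+2$ *collectors* of degree $\max\{2,\ell\}$, and hence of grade $\ell$. Connect the tail slot of the $j$-th arc of $F$ to collector $j\bmod k$.

The arcs of one tail meet at most $\Delta/B+2\le k$ consecutive blocks, so no parallel edges arise. Each collector receives at most $\lceil f/k\rceil\le\lceil\ell/2\rceil$ arcs, which is half its degree. Fill its other slots with stubs. Fill any remaining empty slot, which formerly held a node $u$, with a new node that has $d_u-1$ new leaves.

All old degrees and group sizes are preserved. The graph $G'$ has at most $22m^2$ edges, and

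$$d_{v^*}\le2k\ell\le10\ell\max\{1,f/\kappa\}.$$

A walk ending at $u$ that avoids the deleted edges survives in $G'$. It continues through a given redirected slot, and then through a stub to the hub, with probability at least $1/(4d_u)$. Thus $d_{v^*}^a\pi'(v^*)\ge f\eta\delta/(16\Gamma)$. By the choice of $f$,

$$\pi'(v^*)\ge\frac{g\delta}{160\Gamma}\min\{f,\ f^b\kappa^a\}>\delta.$$

Now (2) gives $B\le9T$, which proves (4).

Finally, apply (4) to the first $q$ tails of a type $(\ell,j)$, with $\Delta=2^j$. The arcs of rank $q$ contribute $\tilde O(T+1)/q$, unless their tail has $\pi(u)/d_u^b<\delta/m$. The exceptional arcs contribute at most $2$ in total. Summing over ranks and over the $O(\Lambda^2)$ types proves the theorem. ∎

### A.3 Proof of Corollary 3.4

Repeat A.2 with all grades equal to one, but give each arc $(u,v)\in F$ its own collector of degree $d_v\ge2$. Since $a=0$, the degree of the hub is irrelevant. Every copy, collector and filler now has exactly the degree of the node it replaces, so sorted order is preserved. Hence $\Phi=\tilde O(\mathrm{OPT}+1)$ with sorted lists.

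On level $i$, AGP pushes along an arc out of $u$ with probability at most $\min\{1,\hat r^{(i)}(u)/(\varepsilon' d_u)\}$, where $\varepsilon'=\tilde\Omega(\delta)$. Its residues are unbiased [1, Section 4], so $\mathbb E\hat r^{(i)}=Y_iM^ix\le C\pi$. By Jensen's inequality, it makes $\tilde O(\Phi)$ expected pushes. The overhead per visited node is polylogarithmic. ∎

### A.4 Proof of Lemma 4.1

Let $Q_i=\sum_{k=i}^L(w_k/Y_i)P^{k-i}$ and $R_i=\sum_{k=i}^L(w_k/Y_i)M^{k-i}$, with $R_{L+1}=0$. The matrix $Q_i$ is substochastic, and

$$R_i(t,v)=(d_v/d_t)^aQ_i(v,t)\le1,\qquad R_i=\frac{w_i}{Y_i}\mathrm{Id}+\frac{Y_{i+1}}{Y_i}R_{i+1}M. \tag{5}$$

Call the walks of one light node, or of one arc, a *packet*. Give a packet the *flow* $\varphi=\eta d_v$ if it belongs to a light node $v$. If it belongs to an arc $e=(u,v)$, give it the flow $\varphi=z(u)/d_u^b=\eta\ell_v/\kappa_e$. In both cases it replaces the residue $\theta\varphi d_v^{-a}$ at $v$, and its mean number of walks is $K\varphi\eta^{p-1}$.

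Fix $t$, and consider a packet starting at $v$ on level $i$. If $\eta\ge d_t^{-b}$, its expected contribution to $\hat\pi(t)$ is

$$\theta\varphi\,Q_i(v,t)\,d_t^{-a}=R_i(t,v)\cdot\theta\varphi d_v^{-a}.$$

Otherwise it contributes nothing, and we record this amount as *lost*.

By Lemma 3.2(3), the lost packets starting at $v$ on one level have total flow at most $(1+H)d_vd_t^{-b}$. Reversibility gives $\sum_vd_vQ_i(v,t)\le d_t$. So the total loss is always at most $2H\theta(L+1)<\delta/100$.

At the start of round $i$, let $Z_i$ be the sum of $\hat\pi(t)$, the loss so far, and $(R_i\hat r^{(i)})(t)$. By (5), round $i$ replaces the last term by a random quantity with the same mean. Thus $Z_i$ is a nonnegative martingale with $Z_0=\pi_L(t)$.

Given the past, that random quantity is a nonnegative constant plus independent Bernoulli and Poisson variables with coefficients in $[0,\varepsilon]$. Its variance is therefore at most $\varepsilon Z_i$. Hence

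$$\operatorname{Var}Z_{L+1}\le(L+1)\varepsilon\pi(t)\le10^{-5}\delta\pi(t).$$

By Chebyshev's inequality, $|Z_{L+1}-\pi_L(t)|\le\max\{\pi(t),\delta\}/20$ with probability at least $0.99$. Adding the loss and the truncation error proves the lemma. ∎

### A.5 Proofs of Lemma 4.2 and Theorem 4.3

Let $\chi$ be a vector with entries in $[0,1/(L\varepsilon)]$. A push made with probability below one adds at most $\varepsilon$. Since $\exp(s)-1\le(1+1/L)s$ for $0\le s\le1/L$,

$$\mathbb E\big[\exp\langle\chi,\hat r^{(k+1)}\rangle\ \big|\ \hat r^{(k)}\big]\le\exp\Big(\big(1+\tfrac1L\big)\tfrac{Y_{k+1}}{Y_k}\langle\chi,M\hat r^{(k)}\rangle\Big).$$

Apply this backwards from level $i$, starting with $\chi=\lambda\mathbf 1_{\{u\}}$ and $\lambda=1/(3L\varepsilon)$. By (1), all the successive vectors $\chi$ have entries at most $3\lambda$. Since $Y_iM^ix\le C\pi$, we obtain

$$\mathbb E\exp(\lambda\hat r^{(i)}(u))\le\exp(3\lambda C\pi(u)).$$

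So $\hat r^{(i)}(u)\ge3C\pi(u)+\theta/2$ has probability at most $\exp(-K/(6L))$. A union bound over at most $2\bar m(L+1)$ pairs $(u,i)$ proves Lemma 4.2.

For the theorem, let $\Psi_i$ be the value of $\Psi(\cdot)$ at the heavy part of $\hat r^{(i)}/\theta$. Round $i$ has at most $\Psi_i$ heavy nodes. Given the past, it has $O(K\Psi_i)$ expected pushes and arc walks.

The light nodes of round $0$ start at most $K\Psi(x/\theta)$ expected walks. Every later light node has received a push, and it starts at most $K$ expected walks. Each push or walk costs $O(L)$ queries. So the expected cost is

$$O(LK^2)\Big(\Psi(x/\theta)+\sum_i\mathbb E\Psi_i\Big).$$

We have $x\le C\pi$, and $\Psi_i\le4m$ always. By Lemmas 4.2 and 3.2(2), every term in parentheses is $\tilde O(\Psi+1)$. Correctness is Lemma 4.1, and instance-optimality follows from Theorem 3.3. ∎

### A.6 Proof of Theorem 5.1

**Upper bounds.** We design an algorithm for $(G,x,\delta)$. Apply Definition 3.1 to $z=|\pi|/\delta$, and define two kinds of tests.

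- A test of node $u$ compares its degree and group sizes with those in $G$. Its price is $\min\{1,z(u)^p\}$.
- A test of arc $e$ compares the name and the degree of the node in its slot. Its price is $\psi_e$.

Let $\beta=(\alpha/(120H^a))^p$. Run each test independently, with probability $5/\beta$ times its price, capped at one. If the signal and the threshold match and all tests pass, return $\pi$. Otherwise read everything reachable from the signal and compute the answer. The expected cost on $G$ is $O(\Psi/\beta)$, which gives both stated bounds.

For correctness, suppose $G'$ passes with probability above $0.01$. Then the tests that it would fail have total price at most $\beta$. Extend $M$ and $M'$ by zeros to all names. We have

$$\pi'-\pi=c(\mathrm{Id}-cM')^{-1}(M'-M)\pi,$$

so $\|\pi'-\pi\|_\infty\le\|(M'-M)\pi\|_p/\alpha$. The columns of the failing nodes contribute at most $2\beta^b\delta$ to this $p$-norm.

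The other columns differ only through failing arcs, and the slots of those arcs keep their grades. Consider their contribution in either graph. Those with $\psi_e=g_e$ contribute at most $\beta\delta$, even in the $1$-norm. The others satisfy $z(u)/d_u^b=\psi_e^b(\ell/\kappa_e)^a$. By Hölder's inequality and Lemma 3.2(3), their contribution at a head of degree $d$ and grade $\ell$ is at most

$$\delta d^{-a}\Big(\sum\psi_e\Big)^b\Big(\sum\ell/\kappa_e\Big)^a\le\delta H^a\Big(\sum\psi_e\Big)^b.$$

Their total $p$-norm is thus at most $\delta H^a\beta^b$. Altogether, $\|\pi'-\pi\|_\infty\le6H^a\beta^b\delta/\alpha=\delta/20$. So $\pi$ is a correct answer for $G'$.

**Lower bound for plain lists.** The vector $y=D^{-b}\pi$ solves $y=\alpha D^{-b}x+cPy$. Let $F$ consist of $f$ edges, each with an endpoint at which $|y|\ge\eta$. Delete them, and fill their $2f$ slots with stubs. We will attach $f$ stubs to each of two hubs.

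Let $y^0$ solve the corresponding equations at all old nodes and stubs, with both hub values fixed at zero. It does not depend on how the stubs are divided between the hubs. A stub at $u$ has value $cy^0(u)/2$. Let $W$ be the sum of $|y^0(u)|$ over the $2f$ slots, where $u$ is the owner of the slot.

On the old nodes, $y^0=\alpha D^{-b}x+cPy^0+cD^{-1}\xi$, where

$$\xi(u)=\sum_{v:\{u,v\}\in F}\big(cy^0(u)/2-y^0(v)\big),\qquad\|\xi\|_1\le2W.$$

Since $P$ does not increase the degree-weighted $1$-norm, $\sum_ud_u|y(u)-y^0(u)|\le2W/\alpha$. It follows that $f\eta\le3W/\alpha$.

Sort the slots by $y^0(u)$. Attach the upper half to one hub and the lower half to the other. One of the two sums of $y^0(u)$ has absolute value at least $W/4$. Indeed, by symmetry assume that the upper half is nonnegative. Then $W\le3\Sigma_{\rm upper}+|\Sigma_{\rm lower}|$.

Let $y'$ be the true solution on the new graph, and let $J$ be the larger absolute hub value. Away from the hubs, $y'-y^0=cP'(y'-y^0)$, so $\|y'-y^0\|_\infty\le J$. The equation at the hub with the larger absolute sum gives $J\ge c^2W/(8f)-J$. Thus some hub has

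$$|\pi'(v^*)|=f^bJ\ge f^b\alpha c^2\eta/48.$$

For $j\ge0$, let $E_j$ contain the edges for which $j$ is the least index such that an endpoint has $|y|\ge2^{-j}\delta$. Put $f_j=\lceil(50\cdot2^j/(\alpha c^2))^p\rceil$. By (2), any $f_j$ edges of $E_j$ receive at least $0.9$ expected queries from any correct algorithm. Hence $\mathrm{OPT}\ge0.9\sum_j\lfloor|E_j|/f_j\rfloor$, and

$$\Phi\le2+2\sum_{j\le\lceil\log_2m\rceil}2^{(1-j)p}|E_j|=O(\mathrm{OPT}+\log2m).\qquad∎$$

### A.7 Proof of Theorem 5.2

**Step 1.** Let $h_i=\pi-z_i$. On $S_i$ we have $h_i=cMh_{i-1}$. Outside $S_i$ we have $h_i=\pi=cMh_{i-1}+\tilde z_i$. Therefore $\|h_i\|_*\le c\|h_{i-1}\|_*+\gamma^i$. Since $\|h_0\|_*\le1$, this gives $\|h_i\|_*\le C_1\gamma^i$ with $C_1=1/(1-c/\gamma)$.

Put $E_i=\|h_i/\gamma^i\|_p^p$. Let $\beta_i$ be the sum of $|\pi(u)/\gamma^i|^p$ over the nodes at which this quantity is at most $C_1^pd_u$. These include all nodes outside $S_i$, so

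$$E_0\le\beta_0,\qquad E_i\le(c/\gamma)^pE_{i-1}+\beta_i.$$

The contribution of $u$ to $\sum_{i\le I}\beta_i$ is a geometric series with largest term $O(\min\{d_u,|\pi(u)/\delta|^p\})$. Hence $\sum_{i\le I}E_i=O(\Phi)$. Since $r=h_I-cMh_I$, we also get $\|r/\delta\|_p^p=O(\Phi)$.

If $u$ enters at step $i$, then $|\pi(u)|$ or $|(Mh_{i-1})(u)|$ is at least $\gamma^id_u^b/2$. The nodes of the first kind have total degree $O(\Phi)$. Those of the second kind have total degree $O(\sum_iE_i)$. So reading the lists of $S_I$ and the degrees of their entries, once each, costs $O(\Phi)$.

Any other node needs a degree query only if $\alpha|x(u)|\ge\gamma^I$. Such a node has $r(u)=\alpha x(u)$, so there are $O(\Phi)$ of them.

**Step 3.** The expected cost is $O(K\|r/\delta\|_p^p)$, which is within the stated bounds. Fix $t$, and put $Q=\alpha\sum_kc^kP^k$ and $s_u=r(u)(d_t/d_u)^b/\delta$. By (1),

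$$h_I(t)=\sum_kc^k(M^kr)(t)=\frac\delta\alpha\sum_uQ(t,u)s_u.$$

The numbers of walks from the different nodes $u$ to $t$ are independent Poisson variables. Their means are $K|r(u)/\delta|^pQ(u,t)=K|s_u|^pQ(t,u)$. So $\hat\pi(t)$ has bias at most $\delta/20$, and variance

$$\frac{\delta^2}{\alpha^2K}\sum_{|s_u|\ge\alpha/20}Q(t,u)|s_u|^{2-p}.$$

If $p\ge2$, the sum is $O(1)$. If $p<2$, Jensen's inequality bounds it by

$$\Big(\sum_uQ(t,u)|s_u|^p\Big)^{(2-p)/p}\le\|r/\delta\|_p^{2-p}.$$

In both cases the variance is $O(\delta^2/K_0)$. For large $K_0$, Chebyshev's inequality gives error at most $\delta/10$ with probability at least $0.99$. ∎

### A.8 Proof of Theorem 5.3

**Construction.** Let $1\le k\le N$ and $\xi\in\{\pm1\}^{N\times k}$. The nodes are $s_i^\pm$ for $i\le N$ and $v_j^\pm$ for $j\le k$. If $\xi_{ij}=1$, join $s_i^+$ to $v_j^+$ and $s_i^-$ to $v_j^-$. Otherwise join the opposite signs. Put $x(s_i^\pm)=\pm1/(2N)$ and $\bar m=100m^2$.

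Order the lists by index. All neighbors of a node have equal degree, so the lists are valid in both models. Each query reveals at most one entry of $\xi$.

Choose independent uniform signs $\omega_j$. Given these, let the entries of $\xi$ be independent, with mean $\omega_j\sigma$ in column $j$. The parameters are

$$\sigma=\sqrt{8\ln(400k)/N},\qquad\delta=\frac{\alpha c\,\sigma}{5N^ak^b}.$$

Call $\xi$ *typical* if each column mean $\bar\xi_j$ is within $\sigma/2$ of $\omega_j\sigma$, and distinct columns have inner product at most $N^{3/4}$ in absolute value. By Hoeffding's inequality, $\xi$ is typical with probability at least $0.99$ for large $N$.

**The propagated vector.** By symmetry, $\pi$ takes opposite values on the two nodes of each pair. Its values on the plus nodes satisfy

$$\pi_S=\frac{\alpha}{2N}\mathbf 1+\frac{c}{k^aN^b}\,\xi\pi_V,\qquad\pi_V=\frac{c}{N^ak^b}\,\xi^\top\pi_S.$$

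Hence

$$\Big(\mathrm{Id}-\frac{c^2}{Nk}\xi^\top\xi\Big)\pi_V=\frac{5\delta}{2\sigma}\bar\xi.$$

For typical $\xi$, entry $j$ on the right has sign $\omega_j$ and absolute value in $[5\delta/4,15\delta/4]$. The matrix has diagonal entries in $[1-c^2,1]$, and absolute off-diagonal row sums at most $N^{-1/4}$. For large $N$, it follows that

$$\delta<\omega_j\pi_V(j)=O(\delta),\qquad\|\pi_S\|_\infty=O(1/N).$$

**Every algorithm is slow.** Let $T$ be the algorithm's largest expected cost on a typical input. Run it on a random input, and stop it after $100T$ queries. Some column $j$ then receives at most $100T/k$ expected queries. Also stop the run if this column receives more than $10^4T/k$ queries.

By Markov's inequality and correctness, the run finishes and $\hat\pi(v_j^+)$ has sign $\omega_j$ with probability at least $0.96$. The other columns are independent of $\omega_j$. Each entry of column $j$ contributes $O(\sigma^2)$ to the relative entropy between the two cases. Pinsker's inequality therefore gives

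$$T=\Omega(k/\sigma^2)=\Omega(Nk/\log2k).$$

**The optimum is small.** For part 1, take $k=1$. Then $\delta=\Theta(N^{-1/2-a})$ and

$$\Phi\le\|x/\delta\|_p^p=O(N^{p/2}).$$

For part 2, take $k=\lceil\sqrt N\rceil$. The node term of $\Psi$ is $O(N)$. Each of the $2Nk$ arcs leaving a node $s_i^\pm$ has $g_e=O(1/(N\sigma))$, for a total of $O(k/\sigma)=O(N)$. By Lemma 3.2(1), the arcs leaving the nodes $v_j^\pm$ contribute $O(k)$. So $\Psi=O(N)$.

In both cases, Theorem 5.1 gives the stated bound on $\mathrm{OPT}$ for every typical input. ∎
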